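# Satisficing in Bandits with Knapsacks: Long Horizons Remove the Exceeding Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** In satisficing bandits with knapsacks, a learner with limited resources tries to keep the mean reward of every policy it plays above a threshold $S$. Given an oracle with standard regret $C_1t^\alpha$, Feng, Ma and Zhu (2026) bound the satisficing regret by $\tilde O(C_1^{p+1}\Delta^{-p})$, where $p=1/(1-\alpha)$ and $\Delta$ is the gap between the best *resource-feasible* reward and $S$. We show that the dependence on $\Delta$ is transient. With the same oracle, our algorithm CUSHION has satisficing regret $O(C_1^p\Gamma^{1-p})$ beyond an explicit horizon, where $\Gamma\ge\Delta$ is the gap between the best *unconstrained* reward and $S$. This is the rate of the problem without knapsacks. At every horizon its satisficing regret is $O(C_1^p\Gamma\Delta^{-p})$, and it keeps the oracle's standard regret when $S$ is unattainable. We prove that both satisficing bounds are optimal up to constants under the oracle assumption, and that the horizon condition is necessary up to a logarithmic factor.

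## 1 Introduction

In bandits with knapsacks (BwK), each pull of an arm earns a random reward and uses random amounts of several limited resources. The means are unknown, so the learner pays for information with both time and resources. The *satisficing* version of the problem asks for a mean reward of at least $S$ in every period. Shortfalls are charged, and a surplus in another period does not offset them.

A target is often easy to meet for a while and hard to meet throughout.

- **Service capacity.** A generously provisioned system meets its quality target comfortably. The hard task is to find a configuration that meets it within the annual budget.
- **Pricing.** The revenue-maximizing price may beat a revenue target by a wide margin, but sell out the stock early.

There are thus two gaps. The *exceeding gap* $\Delta$ is the distance from $S$ to the best sustainable reward. The *unconstrained gap* $\Gamma$ is the distance from $S$ to the best reward of any arm. When a budget binds and the target is ambitious, $\Delta\ll\Gamma$.

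Feng, Ma and Zhu (2026), abbreviated FMZ below, introduced the problem and proved bounds on satisficing regret that do not depend on the horizon $T$. Their bounds all diverge polynomially as $\Delta\to0$. This may look unavoidable, since the learner must find a sustainable policy to accuracy $\Delta$.

In this paper we show that this learning can be paid for in resources instead of regret. The learner first finds a policy with high reward, regardless of its consumption. It then mixes its exploration into that policy, and repays the extra consumption over the rest of the horizon.

### 1.1 Main Contribution

The table compares satisficing regret bounds for an oracle with regret $C_1t^\alpha$. Here $p=1/(1-\alpha)$, and the number of resources and the lower bound on the budget rates are fixed.

| Oracle guarantee | Horizon | FMZ | This paper |
|---|---|---|---|
| standard regret | long | $\tilde O(C_1^{p+1}\Delta^{-p})$ | $O(C_1^p\Gamma^{1-p})$ |
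| strong regret | long | $\tilde O(C_1^{p}\Delta^{1-p})$ | $O(C_1^p\Gamma^{1-p})$ |
| standard regret | any | $\tilde O(C_1^{p+1}\Delta^{-p})$ | $O(C_1^p\Gamma\Delta^{-p})$ |
| strong regret | any | $\tilde O(C_1^{p}\Delta^{1-p})$ | $O(C_1^p\Delta^{1-p})$ |

- In Section 3 we describe CUSHION. It knows neither gap and attains every entry of the last column.
- In Section 4 we prove the main result, Theorem 1, under the standard regret condition alone. For $\alpha=1/2$ and long horizons, it replaces $\tilde O(C_1^3/\Delta^2)$ by $O(C_1^2/\Gamma)$. We also bound the standard regret when $S$ is unattainable.
- In Section 5 we treat the strong regret condition.
- In Section 6 we prove a matching lower bound for each row, and show that our definition of "long" is sharp up to a logarithm.
- In Section 7 we apply the results to finite-armed BwK and to dynamic pricing.

### 1.2 Related Works

The closest works are FMZ and its unconstrained predecessor, Feng, Ma and Zhu (2025). Earlier constant bounds for finitely many arms are due to Bubeck, Perchet and Rigollet (2013) and Michel, Hajiabolhassan and Ortner (2023). From Feng et al. (2025) we take the scheme of geometrically growing oracle runs followed by tests. From FMZ we take the model, both oracle conditions, the resource reserve, and the averaging of a trajectory with the null arm. Our Lemma 1 is a variant of their Lemma 1. BwK is due to Badanidiyuru, Kleinberg and Slivkins (2018). Regret without cancellations is also studied in constrained MDPs (Müller et al. 2024).

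Mixing exploration into a safe action is a known idea. Khezeli and Bitar (2020) and Moradipari, Thrampoulidis and Alizadeh (2020) use it with a given baseline. Mansour, Slivkins and Syrgkanis (2015) use it to hide a black-box bandit algorithm among exploitation steps. Closest to our use, Stradi et al. (2025) learn a strictly feasible policy of a constrained MDP with constant violation and then mix with it. Zuo and Stradi (2026) distinguish the margin of an initial safe policy from the best margin. In our problem, a policy satisfying all constraints has reward margin at most $\Delta$. We therefore mix with a policy that may violate the resource constraints.

Our tests are sequential tests with linear boundaries (Wald 1945). Our lower bounds hide a string behind common-prefix queries, as in the LeadingOnes problem of black-box optimization (Droste, Jansen and Wegener 2006).

## 2 Problem Formulation

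### 2.1 Notations

We write $x_+=\max\{x,0\}$ and $[d]=\{1,\dots,d\}$. The all-ones vector is $\mathbf 1$, and logarithms are natural. The relation $f\lesssim g$, or $f=O(g)$, means $f\le Kg$ for a constant $K$ that depends only on the parameters $\alpha,\beta,b$ below. The notation $\tilde O$ also hides logarithmic factors.

### 2.2 Model

**Bandits with resource constraints.** We use the model of FMZ. At step $t\in[T]$ the learner chooses a *policy* $\pi_t$, which is a distribution on the arm set $\mathcal X$. An arm $X_t\sim\pi_t$ is pulled. The learner observes a reward $Y_t\in[0,1]$ and consumptions $C_t^j\in[0,1]$ for $j\in[d]$. These are drawn afresh from the arm's outcome law, with means $r(X_t)$ and $c_j(X_t)$. We extend $r$ and $c_j$ linearly to policies.

A null arm, with policy $\pi^0$, has zero reward and consumption. Once the total use of some resource $j$ exceeds its budget $B_j$, only $\pi^0$ may be played. A *problem class* is a known set of instances. It may couple $r$ and $c$, as pricing does.

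**Assumption 1.** For a known $b\in(0,1]$, we have $B_j\ge bT$ for all $j$.

**Satisficing and standard regret.** For a vector $u$ of budget rates, let
$$Z(u)=\sup\{r(\pi): c_j(\pi)\le u_j\text{ for all }j\},\qquad Z^*=Z(B/T),\qquad r^*=Z(\mathbf 1)=\sup_x r(x).$$
For a threshold $S\in[0,1]$, define
$$\mathrm{Regret}_S=\mathbb E\sum_{t=1}^T(S-r(\pi_t))_+,\qquad \mathrm{Regret}=\mathbb E\sum_{t=1}^T(Z^*-r(\pi_t)).$$
The two gaps are $\Delta=Z^*-S$ and $\Gamma=r^*-S\ge\Delta$. An instance is *realizable* if $\Delta\ge0$.

### 2.3 Model Discussion

**1. A reward surplus makes exploration free of regret.** Call $(\sigma,g)$ a *cushion* if $g>0$ and $r(\sigma)\ge S+g$. For every policy $\pi$,
$$r\big((1-g)\sigma+g\pi\big)\ge r(\sigma)-g\ge S. \tag{1}$$
This uses the fact that regret is measured on policies, as in FMZ. It needs no assumption on the consumption of $\sigma$.

**2. A sublinear reserve costs little.** Mixing with $\pi^0$ shows that
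$$Z((1-\eta)u)\ge(1-\eta)Z(u)\qquad\text{for }\eta\in[0,1]. \tag{2}$$
Spending $o(T)$ resources on learning therefore lowers the sustainable reward by $o(1)$, which is harmless when $\Delta>0$.

## 3 CUSHION: Exploring under a High-Reward Policy

### 3.1 Algorithm Template

Let $\mathrm{ALG}(t,u)$ denote a fresh run of a learning oracle with horizon $t$ and its own budget $tu$. Such a run uses at most $tu_j+1$ units of resource $j$.

**Condition 1 (Standard Regret Bound).** There are $C_1\ge1$, $\alpha\in[1/2,1)$ and $\beta\ge0$ such that, for every instance, every $t\ge1$ and every $u$ with $\min_ju_j\ge b/2$, the policies of $\mathrm{ALG}(t,u)$ satisfy
$$\mathbb E\sum_{s=1}^t(Z(u)-r(\pi_s))\le R(t):=C_1t^\alpha\log^\beta(et).$$

This is implied by Condition 1 of FMZ. Put $p=1/(1-\alpha)\ge2$. For $\varepsilon\in(0,1]$, define
$$N(\varepsilon)=\left(\frac{C_1\log^\beta(eC_1/\varepsilon)}{\varepsilon}\right)^{p}+\frac{\log(ed)}{\varepsilon^2}.$$
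Up to a constant, the oracle reaches accuracy $\varepsilon$ in $N(\varepsilon)$ steps. Precisely, there is $\kappa=\kappa(\alpha,\beta)\ge1$ such that, with $Q=2^{p(1+\beta)}$,
$$R(t)\le\varepsilon t\ \text{ for all }t\ge\kappa N(\varepsilon),\qquad 4N(\varepsilon)\le N(\varepsilon/2)\le QN(\varepsilon). \tag{3}$$
Appendix A.1 verifies this. The algorithm uses the parameters
$$\varepsilon_i=2^{-i},\quad n_i=\lceil\kappa N(\varepsilon_i)/b^2\rceil,\quad m=\lceil2\log(eT)\rceil,\quad W=\big\lceil R(T)+\sqrt{T\log(ed)}\,\big\rceil .$$

**Subroutine SEARCH$(u)$.** In round $i=1,2,\dots$:

1. Run $\mathrm{ALG}(n_i,u)$ independently $2m$ times, and keep the $m$ runs with the largest realized reward.
2. Let $\bar Y$ and $\bar\pi$ be the average reward and average policy over these $mn_i$ steps.
3. If $\bar Y\ge S+11\varepsilon_i$, return the pair $\big((1-8\varepsilon_i)\bar\pi+8\varepsilon_i\pi^0,\ \varepsilon_i\big)$.

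**Running a subroutine under $(\sigma,g)$.** When the subroutine requests a policy $\pi$, play $(1-g)\sigma+g\pi$. To draw the arm, toss a coin with bias $g$. On heads, draw from $\pi$ and pass the outcome to the subroutine. On tails, draw from $\sigma$ and let the subroutine wait. If the environment draws the arm, declare heads with probability $g\,(d\pi/d\pi_t)(X_t)$, which gives the same joint law. In either case, the subroutine sees the same process as if it ran alone.

CUSHION proceeds as follows.

**Step 0. Pre-processing.** Set $\rho_j=(B_j-6W)/T$ and $\eta=6W/(bT)$. If $\eta>1/2$, run $\mathrm{ALG}(T,B/T)$ and skip the other steps. Otherwise $\rho_j\ge b/2$, and (2) gives $Z(\rho)\ge Z^*-\eta$. Steps 1–3 share a *deadline*: they are abandoned if they have not finished after $W$ time steps in total.

**Step 1. Find a cushion.** In round $i=1,2,\dots$, run $\mathrm{ALG}(n_i,\mathbf 1)$ and let $\sigma$ be its average policy. Then play $\sigma$ for $m/\varepsilon_i^2$ steps. Move to round $i+1$ as soon as the running sum of $S+3\varepsilon_i-Y_t$ over these steps exceeds $1/\varepsilon_i$. If this never happens, return $(\sigma_1,g_1)=(\sigma,\varepsilon_i)$.

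**Step 2. Enlarge the cushion.** Run SEARCH$(\mathbf 1)$ under $(\sigma_1,g_1)$. Call its output $(\sigma_2,g_2)$.

**Step 3. Find a sustainable policy.** Run SEARCH$(\rho)$ under $(\sigma_2,g_2)$. Call its output $(\sigma_3,g_3)$.

**Step 4. Commit or fall back.** If Step 3 finished by the deadline, play $\sigma_3$ until time $T$. Otherwise discard all data and run the *fallback*. Its round $i=1,2,\dots$ is:

1. Let $t_i$ be the smaller of $n_i$ and the remaining time. Run $\mathrm{ALG}(t_i,\rho)$, obtaining averages $\bar Y$ and $\bar\pi$.
2. Put $w=(\bar Y-S)_+/2$ and $h_i=\log(ed)/\varepsilon_i$.
3. Test $(1-w)\bar\pi+w\pi^0$ by playing it until the running sum of $S-Y_t$, or of $C^j_t-\rho_j$ for some $j$, exceeds $h_i$.

### 3.2 Novelty of CUSHION

SELECTwK, the algorithm of FMZ, searches only for sustainable policies. It pays regret on oracle runs of length about $N(\Delta)$. In Steps 1–3 of CUSHION, only the runs of Step 1 are unprotected, and their length is about $N(\Gamma)$. Three further choices are needed.

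- **The deadline.** A cushion can exist in a non-realizable instance. The deadline caps the resources spent on it at the order of the oracle's regret.
- **The second cushion.** Step 1 controls $1/g_1$ only in expectation. Step 2 obtains a margin of order $\Gamma$ with high probability, so that the fallback is rare enough to be negligible.
- **Linear test boundaries.** Rejecting a policy costs at most the height of the boundary plus a constant, however close its reward is to $S$. Step 1 thus certifies a cushion at confidence $1-T^{-2}$ with no $\log T$ in its regret.

## 4 Regret Analysis

We start with the quality of a single oracle run. The lemma and propositions of this section are proved in Appendix A.

**Lemma 1.** Let $\min_ju_j\ge b/2$, and let $\bar Y,\bar\pi$ be the averages of one run of $\mathrm{ALG}(n_i,u)$. Put $V=\max_j(c_j(\bar\pi)/u_j-1)_+$. Under Condition 1,
$$\mathbb EV\le4\varepsilon_i,\qquad \mathbb E|\bar Y-r(\bar\pi)|\le\varepsilon_i,\qquad \mathbb E(Z(u)-\bar Y)_+\le6\varepsilon_i .$$

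**Satisficing regret in the realizable case.**

**Theorem 1.** Suppose Condition 1 holds and $\Delta>0$. There is $K=K(\alpha,\beta,b)$ such that CUSHION satisfies the following.

(a) If
$$\Gamma W\ge K\,N(\Delta)\log(eT), \tag{4}$$
then $\mathrm{Regret}_S\lesssim\Gamma N(\Gamma)$.

(b) For every $T$, $\mathrm{Regret}_S\lesssim\Gamma N(\Delta)$.

For $\beta=0$, the bound in (a) is $C_1^{1/(1-\alpha)}\Gamma^{-\alpha/(1-\alpha)}+\log(ed)/\Gamma$. Up to logarithms, (4) holds once $T\ge C_1^p(\Gamma\Delta^p)^{-1/\alpha}$.

*Proof.* We use four propositions, each of which assumes $\eta\le1/2$.

**Step 1. Valid outputs and sufficient resources.** An output of Step 1 is *valid* if it is a cushion. An output $(\sigma,g)$ of SEARCH$(u)$ is *valid* if it is a cushion and $c_j(\sigma)\le u_j-bg$ for all $j$. Let $\mathcal E$ be the event that all outputs returned by the deadline are valid.

**Proposition 1.** We have $\Pr(\mathcal E^c)\le1/T$. The probability that $\mathcal E$ holds and some budget is exceeded is at most $1/T$. If the fallback is entered, no budget is ever exceeded.

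On $\mathcal E$, Steps 2 and 3 incur no satisficing regret, by (1). Neither does the commitment, unless a budget is exceeded. These three parts therefore contribute at most $2$ in expectation.

**Step 2. Cost of the first cushion.**

**Proposition 2.** Suppose $\Gamma>0$, and run Step 1 without any deadline or budget. Its expected satisficing regret is $O(\Gamma N(\Gamma))$, its expected duration is $O(mN(\Gamma))$, and $\mathbb E[1/g_1]\lesssim1/\Gamma$.

**Step 3. Cost and probability of the fallback.** Let $q$ be the probability of entering the fallback. Let $F\le T$ be its expected satisficing regret given that it is entered. Truncating Step 1 cannot increase its satisficing regret, so
$$\mathrm{Regret}_S\le\min\{O(\Gamma N(\Gamma)),\,W\}+2+qF. \tag{5}$$

**Proposition 3.** If $\Delta\ge0$, then $F\lesssim\Gamma T+W$. If $\eta\le\Delta/2$, then $F\lesssim\Gamma N(\Delta)$.

**Proposition 4.** If $\eta\le\Delta/2$ and (4) holds with $K$ large enough, then
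$$q\le3e^{-m}+O\!\left(\frac{mN(\Gamma)}{\Gamma W}\right).$$

**Step 4. Finish the proof.** By (3), $W\le3\varepsilon T$ whenever $T\ge\kappa N(\varepsilon)$. Let $T_0=\lceil\kappa N(b\Delta/36)\rceil$, so that $T_0\lesssim N(\Delta)$. Since $W$ is nondecreasing in $T$,
$$T\ge T_0\ \Rightarrow\ \eta\le\Delta/2,\qquad T<T_0\ \Rightarrow\ W\le\Delta T_0\lesssim\Delta N(\Delta). \tag{6}$$

For (b) with $T\ge T_0$, combine (5), Proposition 3 and $N(\Gamma)\le N(\Delta)$. Now let $T<T_0$. If $\eta>1/2$, the regret is at most $T\lesssim W$. Otherwise (5) and Proposition 3 bound it by $O(\Gamma T+W)$. Both bounds are $O(\Gamma N(\Delta))$ by (6).

For (a), take $K$ so large that (4) contradicts the last bound in (6). Then $T\ge T_0$, so $\eta\le\Delta/2$. Propositions 3 and 4, followed by (4), give
$$qF\lesssim Te^{-m}+\frac{mN(\Gamma)}{\Gamma W}\cdot\Gamma N(\Delta)\lesssim1+\Gamma N(\Gamma).$$
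Substitute this into (5) and use $\Gamma N(\Gamma)\ge1$. ∎

**Standard regret in the non-realizable case.**

**Theorem 2.** Under Condition 1, if $\Delta<0$, then CUSHION has $\mathrm{Regret}\lesssim R(T)+\sqrt{T\log(ed)}$.

The proof is in Appendix A.7.

**Remark 1 (A later deadline).** The propositions and their proofs remain valid if $W$ is replaced throughout by a larger integer. If $\Delta$ is known and $T\ge T_0$, one may use $\lfloor b\Delta T/12\rfloor$. The bound in Theorem 1(a) then holds as soon as $\Gamma\Delta T$ exceeds a constant times $N(\Delta)\log(eT)$. The bound in Theorem 2 becomes $O(\Delta T)$.

## 5 Regret Bound under the Strong Regret Condition

FMZ obtain their sharper bound from a condition that forbids cancellations.

**Condition 2 (Strong Regret Bound).** In the setting of Condition 1, $\mathbb E\sum_{s=1}^t(Z(u)-r(\pi_s))_+\le R(t)$.

This implies Condition 1, so Theorems 1 and 2 still apply. The same algorithm also recovers Theorem 3 of FMZ, with no logarithmic loss beyond that of the oracle and the $\log(ed)$ term.

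**Theorem 3.** Under Condition 2, if $\Delta\ge0$, then CUSHION has $\mathrm{Regret}_S\lesssim\min\{\Delta N(\Delta),W\}$ for every $T$. The first term is omitted when $\Delta=0$.

The proof is in Appendix A.7. Since $\varepsilon^2N(\varepsilon)$ is nonincreasing, the long-horizon bound $\Gamma N(\Gamma)$ is smaller than $\Delta N(\Delta)$ by a factor of at least $\Gamma/\Delta$.

## 6 Lower Bounds

The following bounds apply to all algorithms, including those that know the class and both gaps.

**Theorem 4.** Let $\alpha\in[1/2,1)$, $\beta=0$, $d=2$ and $b=1/8$. There are an absolute constant $C_0$ and a constant $a=a(\alpha)>0$ with the following property. Let $C_1\ge C_0$ and $0<\Delta\le\Gamma\le2^{-12}$. For each statement below there are a class with finitely many arms, a threshold and budget rates for which it holds.

(a) The class has an oracle satisfying Condition 2. For every $T\ge N(\Gamma)$, every algorithm has $\mathrm{Regret}_S\ge a\Gamma N(\Gamma)$ on some instance with gaps $(\Delta,\Gamma)$.

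(b) The class has an oracle satisfying Condition 1. For some $T$ of order $N(\Delta)/\Delta$, every algorithm has $\mathrm{Regret}_S\ge a\Gamma N(\Delta)$ on some instance with gaps $(\Delta,\Gamma)$.

(c) The class has an oracle satisfying Condition 2. Let $T\ge N(\Delta)$, and consider an algorithm whose standard regret is at most $\overline W$ on every non-realizable instance. If
$$\Gamma\min\{\overline W,\Delta T\}\le aN(\Delta),$$
then it has $\mathrm{Regret}_S\ge a\Delta N(\Delta)$ on some instance with gaps $(\Delta,\Gamma)$.

The proof is in Appendix B. Parts (a) and (b) match the two parts of Theorem 1. FMZ list the exponent $1/(1-\alpha)$ under Condition 1 as a limitation of their bound. Part (b), with $\Gamma$ constant, shows that no bound valid at all horizons can lower it.

Part (c) matches the first term of Theorem 3. It also shows that (4) is necessary, up to the factor $\log(eT)$, for any algorithm that retains the guarantee of Theorem 2. Without that guarantee, the horizon in Remark 1 is necessary up to the same factor.

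## 7 Examples

Because $\varepsilon N(\varepsilon)$ is nonincreasing, Theorem 1(a) gives a bound that is uniform in the threshold.

**Corollary 1.** Assume Condition 1. Fix an instance and budget rates with $G:=r^*-Z^*>0$. Then
$$\sup_{S<Z^*}\ \limsup_{T\to\infty}\ \mathrm{Regret}_S\lesssim G\,N(G).$$

The corresponding supremum of either FMZ bound is infinite.

**1. Finite-armed BwK.** With budgets at least $bt/2$, PrimalDualBwK has regret $\tilde O(\sqrt{|\mathcal X|t})$ against the LP value (Badanidiyuru et al. 2018). Thus Condition 1 holds with $\alpha=1/2$ and $C_1=\tilde O(\sqrt{|\mathcal X|})$.

**Corollary 2.** With this oracle, $\mathrm{Regret}_S=\tilde O(|\mathcal X|/\Gamma)$ for all $T$ beyond a horizon of order $\tilde O(|\mathcal X|/(\Gamma^2\Delta^4))$. The regret bound involves neither $T$ nor $\Delta$.

The bound of FMZ for this class is $\tilde O(d|\mathcal X|/\Delta)$.

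**2. Dynamic pricing with limited inventory.** Under their regularity assumptions on the demand curve $\lambda$, FMZ show that their Discrete DPA oracle satisfies Condition 2 with $\alpha=1/2$ and $\beta=6$.

**Corollary 3.** With this oracle, $\mathrm{Regret}_S=\tilde O(1/\Gamma)$ beyond a horizon of order $\tilde O(\Gamma^{-2}\Delta^{-4})$, where $\Gamma=\max_xx\lambda(x)-S$.

Their bound is $\tilde O(1/\Delta)$. For example, take $\lambda(x)=1-x$ and $B/T=0.4$. Then $Z^*=0.24$ and $r^*=0.25$, so $\Gamma\ge0.01$ for every realizable target, however small $\Delta$ is.

## 8 Conclusion

Over long horizons, resource constraints do not change the worst-case order of satisficing regret. The exceeding gap determines only how long the horizon must be. Our lower bounds concern worst-case classes under the oracle conditions, and structured classes may permit shorter horizons. We have not determined whether the logarithm in (4) is needed, nor the exact minimax regret at every intermediate horizon.

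# Appendix

## A Proofs of the Upper Bounds

### A.1 Preliminaries

The second claim in (3) follows from $p\ge2$ and $\log(2eC_1/\varepsilon)\le2\log(eC_1/\varepsilon)$. For the first, put $x=C_1/\varepsilon$ and write $t=y\,(x\log^\beta(ex))^p$ with $y\ge1$. Then $\log(et)\le p(1+\beta)(2+\log y)\log(ex)$. Hence
$$\frac{R(t)}{\varepsilon t}\le y^{-1/p}\big(p(1+\beta)(2+\log y)\big)^\beta,$$
which is at most $1$ for all $y\ge\kappa(\alpha,\beta)$.

We will use the following consequences without comment:
$$R(n_i)\le\varepsilon_in_i,\qquad n_i\ge\frac{\log(ed)}{b^2\varepsilon_i^2},\qquad n_{i+1}\ge2n_i,\qquad n_i\lesssim N(\varepsilon_i).$$

**Lemma 2.** Let $\xi_1,\xi_2,\ldots\le3$ be i.i.d. with mean $\mu$ and values in an interval of length one. Let $\nu$ be the first time their running sum exceeds $h>0$.

(i) Every bounded stopping time $\tau\le\nu$ satisfies $\mu\,\mathbb E\tau\le h+3$.

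(ii) If $\mu<0$, then $\Pr(\nu<\infty)\le e^{-8|\mu|h}$.

*Proof.* The sum at time $\tau$ is at most $h+3$, so (i) follows from Wald's identity. For (ii), Hoeffding's lemma gives $\mathbb Ee^{8|\mu|\xi_1}\le1$. Apply the maximal inequality to the resulting exponential supermartingale. ∎

**Lemma 3.** Let $\delta\in(0,1]$ and $1\le A\lesssim1$. Suppose that round $i$, given that it starts, is followed by another round with probability at most $A\varepsilon_i/\delta$. Let $I$ be the last round. If $f(\varepsilon)$ is $1/\varepsilon$, $\varepsilon N(\varepsilon)$ or $N(\varepsilon)$, then $\mathbb E\sum_{i\le I}f(\varepsilon_i)\lesssim f(\delta)$.

*Proof.* Each $f$ is nonincreasing and satisfies $2f(\varepsilon)\le f(\varepsilon/2)\le Qf(\varepsilon)$. Let $i_0$ be the least index with $\varepsilon_{i_0}\le\delta/(2AQ)$. Round $i_0+k$ starts with probability at most $(2Q)^{-k}$. The expectation is therefore at most
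$$2f(\varepsilon_{i_0})+\sum_{k\ge1}2^{-k}f(\varepsilon_{i_0})\le3f\big(\delta/(4AQ)\big)\lesssim f(\delta).\qquad∎$$

### A.2 Proof of Lemma 1 and Analysis of SEARCH

Let $\bar C_j$ be the average realized consumption, so that $\bar C_j\le u_j+1/n_i$. Each $c_j(\bar\pi)-\bar C_j$ is an average of $n_i$ martingale differences, each lying in an interval of length one. It is thus sub-Gaussian with variance proxy $1/(4n_i)$. The maximal inequality for sub-Gaussian variables gives
$$\mathbb EV\le\frac2b\left(\sqrt{\frac{\log(d+1)}{2n_i}}+\frac1{n_i}\right)\le4\varepsilon_i .$$
Similarly, $\mathbb E|\bar Y-r(\bar\pi)|\le1/(2\sqrt{n_i})\le\varepsilon_i$.

The policy $(\bar\pi+V\pi^0)/(1+V)$ is feasible for $u$, so $r(\bar\pi)\le Z(u)+V$. Therefore
$$\mathbb E(Z(u)-r(\bar\pi))_+=\mathbb E(Z(u)-r(\bar\pi))+\mathbb E(r(\bar\pi)-Z(u))_+\le5\varepsilon_i .$$
Adding $\mathbb E|\bar Y-r(\bar\pi)|$ proves the last claim. ∎

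**Lemma 4.** Let $\min_ju_j\ge b/2$.

(i) Given the past, each round of SEARCH$(u)$ returns an invalid pair with probability at most $e^{-m}$.

(ii) Suppose $\delta=Z(u)-S>0$. With probability at least $1-e^{-m}$, SEARCH$(u)$ returns a pair with $g\ge\delta/166$ within $K'mN(\delta)$ pulls, where $K'\lesssim1$.

*Proof.* (i) Fix a set of $m$ runs and one of the $d+1$ outcome coordinates. By the Azuma–Hoeffding inequality, the realized average deviates from the mean of the average policy by more than $2b\varepsilon_i$, in a given direction, with probability at most $e^{-8m\log(ed)}$. Take a union bound over the sets and coordinates. Outside an event of probability $4^m(d+1)e^{-8m\log(ed)}\le e^{-m}$, the selected runs satisfy
$$r(\bar\pi)\ge\bar Y-2\varepsilon_i,\qquad c_j(\bar\pi)\le u_j+3b\varepsilon_i\le(1+6\varepsilon_i)u_j .$$
A return requires $\varepsilon_i\le1/11$, so the returned mixture is a policy. Its reward is at least $\bar Y-10\varepsilon_i\ge S+\varepsilon_i$. Its consumption is at most $(1-2\varepsilon_i)u_j\le u_j-b\varepsilon_i$.

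(ii) Let $i$ be the least index with $\varepsilon_i\le\delta/83$, so that $\varepsilon_i>\delta/166$. By Lemma 1 and Markov's inequality, a run in round $i$ has average reward below $S+11\varepsilon_i$ with probability at most $6/72$. The round fails to return only if at least $m$ runs do so. This has probability at most $4^m12^{-m}\le e^{-m}$. Rounds $1,\dots,i$ use at most $4mn_i\lesssim mN(\delta)$ pulls. ∎

### A.3 Proof of Proposition 1

Since $\eta\le1/2$, we have $W\le\min\{T,B_j\}$ for all $j$. No budget is exceeded before the deadline.

If round $i$ of Step 1 returns, its $m/\varepsilon_i^2$ test rewards average at least $S+2\varepsilon_i$. When $r(\sigma)<S+\varepsilon_i$, Hoeffding's inequality bounds the probability of this by $e^{-2m}$. At most $T$ rounds start before the deadline. With Lemma 4(i), this gives $\Pr(\mathcal E^c)\le Te^{-m}\le1/T$.

Suppose the algorithm commits to a valid pair with $g_3=\varepsilon_i$. Round $i$ was completed, so $T\ge2mn_i$ and $b^2g_3^2T\ge2m\log(ed)$. To exceed $B_j$, the pulls of $\sigma_3$ must consume more than $B_j-W\ge T\rho_j$. Even $T$ such pulls have mean total at most $T(\rho_j-bg_3)$. The probability that some budget is exceeded is thus at most $d\,e^{-2b^2g_3^2T}\le1/T$.

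In the fallback, round $i$ has a test only if $n_i\le T$. In that case $2\le h_i\le\sqrt{T\log(ed)}$. Also, $R(t)\le R(T)\sqrt{t/T}$ for $t\le T$, and $t_i=n_i$ in all rounds but the last. Summing geometric series gives, deterministically,
$$\sum_{i\text{ with a test}}h_i\le2W,\qquad \sum_iR(t_i)\lesssim W. \tag{7}$$
An oracle run consumes at most $\rho_j$ times its length, plus $1$. A test consumes at most $\rho_j$ times its length, plus $h_i+1$. Only the last round can lack a test. The total consumption, including Steps 1–3, is therefore at most
$$W+T\rho_j+\sum_{i\text{ with a test}}(h_i+2)+1\le T\rho_j+6W=B_j .\qquad∎$$

### A.4 Proof of Proposition 2

Every policy satisfies $(S-r(\pi))_+\le r^*-r(\pi)$. So the oracle run of round $i$ has expected satisficing regret at most $\varepsilon_in_i$. By Lemma 2(i), applied given $\sigma$, the test adds at most $1/\varepsilon_i+3$. Round $i$ thus costs $O(\varepsilon_iN(\varepsilon_i))$ in expectation and lasts $O(mN(\varepsilon_i))$ steps.

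Suppose $\varepsilon_i\le\Gamma/12$. By Markov's inequality, $\Pr(r^*-r(\sigma)>\Gamma/2)\le2\varepsilon_i/\Gamma$. Outside this event the test increments have mean at most $-\Gamma/4$. Lemma 2(ii) then bounds the probability of rejection by $e^{-2\Gamma/\varepsilon_i}\le\varepsilon_i/\Gamma$.

Hence, for every $i$, round $i$ is followed by another with probability at most $12\varepsilon_i/\Gamma$. The three claims are the three cases of Lemma 3. ∎

### A.5 Proof of Proposition 3

By Proposition 1, the fallback is never interrupted by the true budgets. By Lemma 2(i), the test in round $i$ has expected satisficing regret at most $h_i+3$. For the oracle steps we use
$$(S-r(\pi))_+\le r^*-r(\pi)=\big(r^*-Z(\rho)\big)+\big(Z(\rho)-r(\pi)\big).$$
Round $i$ therefore has conditional expected satisficing regret at most
$$\big(r^*-Z(\rho)\big)t_i+R(t_i)+(h_i+3)\,\mathbb 1[\text{round }i\text{ has a test}]. \tag{8}$$
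Now $r^*-Z(\rho)\le\Gamma+\eta$ and $\eta T\lesssim W$. With (7), this proves the first claim.

For the second claim, put $\delta=Z(\rho)-S\ge\Delta/2$. Then (8) is $O((\Gamma+\varepsilon_i)N(\varepsilon_i))$. A round with $t_i<n_i$ is the last one, so consider a round with $t_i=n_i$. By Lemma 1 and Markov's inequality, with probability at least $1-52\varepsilon_i/\delta$,
$$\bar Y\ge S+\delta/2,\qquad|\bar Y-r(\bar\pi)|\le\delta/8,\qquad V\le\delta/8 .$$
On this event $w\ge\delta/4$, and the tested policy $\hat\pi$ satisfies
$$r(\hat\pi)\ge\bar Y-\frac\delta8-w\ge S+\frac\delta8,\qquad c_j(\hat\pi)\le\Big(1-\frac\delta4\Big)\Big(1+\frac\delta8\Big)\rho_j\le\rho_j-\frac{b\delta}{16}.$$

Put $y=b\delta/(2\varepsilon_i)$. By Lemma 2(ii), the probability that the test rejects is at most
$$\min\{1,(d+1)e^{-y\log(ed)}\}\le1/y .$$
Another round thus follows with probability at most $54\varepsilon_i/(b\delta)$. Lemma 3 gives $F\lesssim\Gamma N(\delta)+\delta N(\delta)\lesssim\Gamma N(\Delta)$. ∎

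### A.6 Proof of Proposition 4

Run Steps 1–3 without the deadline or the true budgets. This process agrees with the algorithm for the first $W$ steps. Give each of Steps 2 and 3 its own infinite sequence of coins.

Let $\tau_1$ be the duration of Step 1. Let $\tau_2$ be the number of Step 2 coins needed to get $\lceil K'mN(\Gamma)\rceil$ heads. Proposition 2 gives $\mathbb E[\tau_1+\tau_2]\lesssim mN(\Gamma)/\Gamma$. The deadline is met unless one of the following occurs.

1. $\tau_1+\tau_2>W/2$. By Markov's inequality, this has probability $O(mN(\Gamma)/(\Gamma W))$.
2. SEARCH$(\mathbf 1)$ fails to return $g_2\ge\Gamma/166$ within $K'mN(\Gamma)$ pulls. By Lemma 4(ii), this has probability at most $e^{-m}$.
3. SEARCH$(\rho)$ needs more than $K'QmN(\Delta)$ pulls. Since $Z(\rho)-S\ge\Delta/2$, this also has probability at most $e^{-m}$.
4. We have $g_2\ge\Gamma/166$, but the first $\lceil W/2\rceil$ coins of Step 3 show fewer than $K'QmN(\Delta)$ heads.

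In the last case, the number of heads is binomial with mean at least $\Gamma W/332$. For large $K$, (4) makes this mean at least $\max\{2K'QmN(\Delta),8m\}$. Chernoff's inequality then bounds the probability by $e^{-m}$. ∎

### A.7 Proofs of Theorems 2 and 3

If $\eta>1/2$, both regrets are at most $T\lesssim W$. For Theorem 3 with $\Delta>0$, (6) then also gives $W\lesssim\Delta N(\Delta)$. Assume from now on that $\eta\le1/2$.

*Theorem 2.* Steps 1–3 contribute at most $W$. Since $Z(\rho)<S$, Step 3 has no valid output. The algorithm therefore commits with probability at most $1/T$, which contributes at most $1$.

In the fallback, oracle run $i$ contributes at most $\eta t_i+R(t_i)$. Since $Z^*-r(\pi)\le(S-r(\pi))_+$, its test contributes at most $h_i+3$. By (7), the total is $O(W)$. ∎

*Theorem 3.* For the oracle steps of the fallback, use
$$(S-r(\pi))_+\le(S-Z(\rho))_++(Z(\rho)-r(\pi))_+ .$$
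Under Condition 2, the coefficient $r^*-Z(\rho)$ in (8) may thus be replaced by $(S-Z(\rho))_+$. This is at most $\eta$, and it is zero when $\eta\le\Delta/2$.

The proof of Proposition 3 now gives $F\lesssim W$, and also $F\lesssim\Delta N(\Delta)$ when $\eta\le\Delta/2$. Conclude with (5), (6) and $\Gamma N(\Gamma)\le\Delta N(\Delta)$. When $\Delta=0$, only the bound $W$ in (5) is used. ∎

## B Proof of Theorem 4

### B.1 The Classes

The three classes share one construction. They differ in the following parameters.

| Class | $\delta$ | $v$ | extra arm $z$: $(r,c_1,c_2)$ | $M$ |
|---|---|---|---|---|
| (a) | $\Gamma$ | $1/4$ | absent | $64\lceil1/\Gamma\rceil$ |
| (b) | $\Delta$ | $S+\Gamma$ | $(S+\Gamma,\ S+\Gamma,\ 0)$ | $64\lceil1/\Gamma\rceil$ |
| (c) | $\Delta$ | $1/4$ | $(S+\Gamma,\ 1,\ 0)$ | $64\lceil1/\Delta\rceil$ |

The threshold is $S=1/4+\delta$. Let $n$ be a multiple of $M$, fixed in B.2. The arms are the null arm, the arm $z$, and all binary strings of length $1$ to $n$. Split $\{0,\dots,n-1\}$ into consecutive *blocks* of length $M$.

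The means of an instance are specified by three hidden objects:

- a string $\theta\in\{0,1\}^n$;
- a set $\mathcal T$ of *traps*, containing exactly one element of each block;
- a bit $\chi\in\{0,1\}$.

The *level* $\ell(x)$ of a string is the length of its longest common prefix with $\theta$. Set
$$r(\theta)=\tfrac14+2\chi\delta,\qquad c_1(\theta)=\tfrac14,\qquad r(x)=c_1(x)=v\,\mathbb 1[\ell(x)\notin\mathcal T]\quad(x\ne\theta).$$
Set $c_2(x)=1/16$ if $x$ is a prefix of $\theta$, including $\theta$ itself, and $c_2(x)=0$ otherwise. The class contains all outcome laws with such means.

### B.2 The Oracle

**Lemma 5.** There is an absolute constant $K_0\ge1$ such that each class has an oracle with regret at most $K_0(\delta\min\{t,n\}+\sqrt t)$, for all $t$ and all $u_1,u_2\ge1/16$. In classes (a) and (c), the bound holds for strong regret.

*Proof.* The second resource never constrains $Z(u)$. Consider the piecewise linear curve through the points $(c_1,r)$ of the null arm, $\theta$ and $z$ (if present), continued horizontally. It is concave and nondecreasing, and no arm lies above it. An optimal policy is therefore as follows.

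- If $u_1\le1/4$, put weight $4u_1$ on $\theta$ and the rest on the null arm.
- Otherwise, mix $\theta$ and $z$ so that the mean use of resource 1 is $\min\{u_1,c_1(z)\}$. In class (a), play $\theta$.

These weights do not depend on the instance. The oracle plays this mixture. Until it knows $\theta$, it replaces each pull of $\theta$ by a *search pull*. In stage $k=0,\dots,n-1$, it knows $k$ bits and pulls a uniformly random one-bit extension. It accepts the extension if the use of resource 2 is positive.

A wrong extension is never accepted. The numbers $G_k$ of search pulls required by the stages are independent geometric variables with success probabilities at least $1/32$.

*Counting search pulls.* First let the process run for $t$ steps, ignoring budgets. Let $H$ be the number of search pulls, so $\mathbb EH\le\min\{t,32n\}$. Call stage $k$ *irregular* if $\{k,k+1\}$ meets $\mathcal T\cup\{n\}$. In all other stages, every search pull has $r=c_1=v$.

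At most $2l/M+3$ of the first $l$ stages are irregular, and at most $H$ stages receive a pull. The number $H'$ of search pulls in irregular stages thus satisfies
$$H'\le\frac{64H}M+U,\qquad U=96+\max_{l\le\min\{t,n\}}\Big|\sum_{k<l,\ k\text{ irregular}}(G_k-\mathbb EG_k)\Big| .$$
Doob's inequality gives $\mathbb EU\le160\sqrt t$.

*Depletion.* Suppose the conditional mean use of resource $j$ is always at most $u_j$. If its budget is exceeded at step $s$, then $(t-s)u_j$ is at most the maximum of the centered consumption martingale. By Doob's inequality, depletion then removes at most $16\sqrt t$ steps in expectation. This applies to resource 2 in all classes, and to resource 1 in (a) and (c).

*Classes (a) and (c).* No string has a larger reward than $\theta$, so $r(\pi_s)\le Z(u)$ at every step. Strong and standard regret coincide. They are at most $2\delta\,\mathbb EH+\mathbb EH'+32\sqrt t$, and $64/M\le\delta$.

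*Class (b).* Let $D$ be the sum of $c_1(X_s)-1/4$ over the search pulls. Then
$$H\ge D\ge\Gamma H-H'\ge-U .$$
Ignoring budgets, the expected reward is at least $tZ(u)-2\Delta\,\mathbb EH+\mathbb ED$.

The increments of $\sum_sC_s^1-D$ have conditional mean at most $u_1$ and lie in an interval of length at most $2$. Hence
$$\mathbb E\Big(\sum_sC^1_s-tu_1\Big)_+\le\mathbb ED_++\sqrt t .$$
Every arm has $r\le(1+8\Delta)c_1$. Stopping when resource 1 is exceeded therefore loses at most $(1+8\Delta)(\mathbb ED_++\sqrt t)$ in expected reward. Since $D_+-D\le U$ and $D_+\le H$, the regret is at most $10\Delta\,\mathbb EH+\mathbb EU+18\sqrt t$. ∎

Let $n$ be the largest multiple of $M$ not exceeding $(C_1/(2K_0\delta))^p$. Since $\min\{t,n\}\le t^\alpha n^{1-\alpha}$, the bound in Lemma 5 is at most $C_1t^\alpha$ when $C_0\ge2K_0$. For $C_0$ large enough we also have
$$2^{14}\delta^{-2}\le n\le N(\delta)\lesssim n .$$

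For the lower bounds, take noiseless outcomes and $B_2=T$. Draw $\theta$ and $\mathcal T$ uniformly and independently. Unless stated otherwise, $\chi=1$. Let $\bar R$ be the satisficing regret averaged over this prior. It suffices to bound $\bar R$ from below. The *seed* denotes all randomness of the learner, including that used to draw arms.

### B.3 Proof of Part (a)

Take $B_1/T=(S+\Delta)/(4(S+\Gamma))\in[1/8,1/4]$. Then $Z^*=S+\Delta$ and $r^*=S+\Gamma$.

Fix the seed. Until $\theta$ is pulled, each pull has at most four possible outcomes. So at most $4^{n/4}$ values of $\theta$ can be found in the first $n/4$ steps. It follows that
$$\mathbb E\,\pi_t(\theta)=\Pr(X_t=\theta)\le2^{-n/2}\le1/4\qquad\text{for }t\le n/4 .$$
Since $S-r(\pi_t)\ge\Gamma-2\Gamma\pi_t(\theta)$, we get $\bar R\ge\Gamma n/8$. ∎

### B.4 Progress Costs a Deficit or a Surplus

In classes (b) and (c), take $B_1=T/4$. For $\chi=1$ the gaps are $(\Delta,\Gamma)$. For $\chi=0$ we have $Z^*=1/4<S$.

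Let $\tau$ be the first time $\theta$ is pulled, or $T$ if it never is. Define the expected surplus
$$\bar E=\mathbb E\sum_{t\le\tau}(r(\pi_t)-S)_+ .$$

**Lemma 6.** If $T\ge n$, then either $\bar R\ge\Delta T/16$ or $M\bar R+2\bar E\ge n/512$.

*Proof.* Let $\mathcal F$ be the event that $\theta$ is pulled. On $\mathcal F^c$,
$$\sum_tr(X_t)\le\sum_tc_1(X_t)\le T/4+1 .$$
Also, $\mathbb E|\sum_t(r(X_t)-r(\pi_t))|\le\sqrt T\le\Delta T/128$. If $\Pr(\mathcal F^c)>1/8$, these facts give $\bar R\ge(\Delta T-1)/8-\sqrt T\ge\Delta T/16$. Assume from now on that $\Pr(\mathcal F^c)\le1/8$.

For $0\le k<n$, let $\mathcal A_{t,k}$ be the event that the highest level pulled before step $t$ is $k-1$. For $k=0$, this means that no string has been pulled. Call $k$ *open* if it lies in the first half of its block and the trap of that block is at least $k$.

*One step.* Condition on the seed, on $\theta_1,\dots,\theta_k$, and on $\mathcal T\cap[0,k-1]$. These determine which strings have level below $k$, and the outcomes of those strings. Hence they determine whether $\mathcal A_{t,k}$ occurs and whether $k$ is open. Suppose both hold. Then $\pi_t$ and $w=\pi_t(\ell\ge k)$ are determined as well.

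Write $\mu_l=\pi_t(\ell=l)$. Each string of level at least $k$ has level exactly $k$ for at least one value of $\theta_{k+1}$. Thus $\mu_k\ge w/2$ with conditional probability at least $1/2$.

Condition further on such a $\theta$ and on the traps of all other blocks. The trap $J$ of the current block is uniform on the levels $l\ge k$ of that block, of which there are at least $M/2$. Moreover, $r(\pi_t)=r_0-v\mu_J$, where $r_0$ does not depend on $J$.

We have $J=k$ with probability at least $1/M$. At most three levels $l\ge k$ have $\mu_l>w/4$, so $\mu_J\le w/4$ with probability at least $1/2$. The conditional mean of
$$\Phi_t=M(S-r(\pi_t))_++2(r(\pi_t)-S)_+$$
is therefore at least
$$(S-r_0+vw/2)+(r_0-vw/4-S)\ge w/16 .$$
Averaging, and using $X_t\sim\pi_t$, we obtain
$$\mathbb E\big[\Phi_t\,\mathbb 1[\mathcal A_{t,k},\ k\text{ open}]\big]\ge\tfrac1{32}\Pr\big(\mathcal A_{t,k},\ k\text{ open},\ \ell(X_t)\ge k\big). \tag{9}$$

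*Summation.* For $k\ge1$, say that level $k-1$ is *skipped* if the first pulled string of level at least $k-1$ has level at least $k$. That string, if it exists, is determined by the seed, $\mathcal T$ and $\theta_1,\dots,\theta_{k-1}$. So, given $\mathcal T$, the level is skipped with probability at most $1/2$.

Suppose $\mathcal F$ holds, and either $k=0$ or level $k-1$ is not skipped. Then at some step $t$, both $\mathcal A_{t,k}$ and $\ell(X_t)\ge k$ hold.

Each of the $n/2$ first-half levels is open with probability at least $1/2$. For such a level, the probabilities on the right of (9) thus sum over $t$ to at least $1/4-1/8$. For each $t$, the events $\mathcal A_{t,k}$ are disjoint and imply $t\le\tau$. Summing (9) over $t$ and $k$ gives
$$M\bar R+2\bar E\ge\frac1{32}\cdot\frac n2\cdot\frac18=\frac n{512}.\qquad∎$$

### B.5 Proof of Part (b)

Take $T=\lfloor n/(4096\Delta)\rfloor\ge n$. In the first case of Lemma 6, $\bar R\ge2^{-17}n$, which suffices.

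For the second case, note that every arm has $r\le c_1+2\Delta$. So $\mathbb E\sum_tr(\pi_t)\le TS+\Delta T+1$, and hence $\bar E\le\bar R+\Delta T+1$. Lemma 6 gives
$$(M+2)\bar R\ge\frac n{512}-\frac n{2048}-2\ge\frac n{1024}.$$
Since $M+2\le130/\Gamma$ and $N(\Delta)\lesssim n$, the claim follows. ∎

### B.6 Proof of Part (c)

In the first case of Lemma 6, $\bar R\ge\Delta N(\Delta)/16$. Consider the second case.

Let $P$ be the expected number of pulls of $z$ up to time $\tau$. Only $z$ and $\theta$ have reward above $S$, and $\theta$ is pulled at most once up to time $\tau$. So $\bar E\le\Gamma P+\Delta$.

Each pull of $z$ wastes resources, because $r(z)\le c_1(z)-1/2$. This bounds $P$ in two ways.

- For $\chi=1$, we have $TS-\bar R\le\mathbb E\sum_tr(\pi_t)\le TS+\Delta T+1-P/2$.
- The law of $(X_1,\dots,X_\tau)$ does not depend on $\chi$. For $\chi=0$, every arm has $r\le c_1$. The average standard regret on these non-realizable instances is thus at least $P/2-1$.

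Together these give $P\le2(\bar R+\min\{\overline W,\Delta T\}+1)$. By Lemma 6,
$$(M+4\Gamma)\bar R\ge\frac n{512}-4\Gamma\min\{\overline W,\Delta T\}-1 .$$
For $a$ small enough, the hypothesis gives $\Gamma\min\{\overline W,\Delta T\}\le n/8192$. The right side is then at least $n/1024$. Since $M+4\Gamma\le130/\Delta$ and $N(\Delta)\lesssim n$, the claim follows. ∎
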